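# Bag Equivalence of Monadic Datalog on Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frochaux and Schweikardt completed the complexity classification of containment and equivalence for monadic datalog on finite labeled trees under set semantics. We study equivalence under *bag semantics*, where each answer is counted with its possibly infinite number of proof trees. On unordered unranked trees we prove that the problem is decidable and Ackermann-complete, using the *child*-axis with or without the *descendant*-axis and the root and leaf tests. It is undecidable on ordered trees using the *firstchild*-axis, and on ranked trees using the *child*-axis. As an application, bag equivalence of constant-free monadic datalog, and more generally of constant-free frontier-guarded datalog, is decidable on the class of all finite structures.

## 1 Introduction

An optimiser may replace one query by another only if the two are equivalent. For monadic datalog under set semantics, containment and equivalence are well understood. They are 2EXPTIME-complete on arbitrary finite structures [6, 1]. Their study on trees was begun by Gottlob and Koch [11]. Frochaux, Grohe, and Schweikardt [9] proved EXPTIME-completeness without the *descendant*-axis, and Frochaux and Schweikardt [10] proved 2EXPTIME-completeness with the *child*- and *descendant*-axes. In these results it makes no difference whether trees are ordered or ranked.

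Set equivalence does not justify a rewriting if duplicates are kept or answers are counted. The standard bag semantics of datalog counts proof trees [20, 13, 3]. Under this semantics, containment is undecidable already for unions of conjunctive queries [14], and Frochaux's thesis [8] shows that it is undecidable for monadic datalog on trees. Equivalence can be much easier than containment: for conjunctive queries it amounts to isomorphism [17, 5]. To our knowledge, its decidability for monadic datalog was not known, either on trees or on arbitrary structures.

We determine the status of this problem for all the tree representations of [10]. Bag equivalence is **decidable and Ackermann-complete on unordered unranked trees**, with no restriction on the recursion and with infinite multiplicities allowed. It is **undecidable on ordered trees and on ranked trees**, even if all multiplicities are finite. Thus order and rank now determine decidability, whereas the descendant-axis has no effect. The result for unordered trees also yields decidability on arbitrary finite structures for constant-free frontier-guarded programs.

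The closest earlier work concerns automata with polynomial register updates. If information flows in one direction, equivalence can be decided using Hilbert's basis theorem. This was shown by Seidl, Maneth, and Kemper [23] for trees, and by Benedikt, Duff, Sharad, and Worrell [2] for words, where the problem is Ackermann-complete. A datalog program, however, passes numbers both up and down, like an attribute grammar [16]. A subtree then computes a polynomial in the values at its parent, and these polynomials are substituted into one another. Boiret, Piórkowski, and Schmude [4] showed that equivalence of register automata with such substitutions is undecidable. Our lower bounds adapt ideas from [2] and [4].

Our main contribution is a way around this obstacle on unordered unranked trees. Since a subtree may be repeated any number of times, we can give subtrees arbitrary rational weights. The contributions of all children of one type then form a vector space, which depends on the values at the parent. A single finitely generated module describes all these spaces. We use it to replace a tall subtree by a linear combination of short ones. The replacement needs to be correct only for the values that actually occur at the parent, so we never have to analyse substitution.

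Section 2 introduces the notation. Section 3 proves the undecidability results. Section 4 treats unordered unranked trees, and Section 5 treats arbitrary structures. Section 6 gives a summary. A normal form lemma is proved in the appendix.

## 2 Trees and Monadic Datalog under Bag Semantics

**Trees.** We use the notation of [10]. Trees are finite, non-empty, and labeled over a finite alphabet $\Sigma$. They are unranked unless stated otherwise. In a *ranked* tree, the label of a node determines its number of children. A *subtree* consists of a node and all its descendants.

Every tree schema contains the unary predicates $\mathbf{label}_\alpha$ for $\alpha\in\Sigma$. In addition, $\tau_u$ contains $\mathbf{child}$, and $\tau_o$ contains $\mathbf{fc}$ (first child) and $\mathbf{ns}$ (next sibling). Superscripts list further predicates, such as $\mathbf{root}$, $\mathbf{leaf}$, and $\mathbf{desc}$. Here $\mathbf{desc}(x,y)$ means that $y$ is a proper descendant of $x$.

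**Datalog.** A program is a finite list of rules without constants. Predicates have positive arity, and every head variable occurs in the body. An intensional predicate may have no rules. A query $Q=(\mathcal P,P)$ consists of a program and an intensional predicate. It belongs to mDatalog$(\tau)$ if its extensional predicates are in $\tau$ and its intensional predicates are unary.

**Bag semantics.** Fix a finite structure. An *instance* of a rule is a valuation of its variables that makes its extensional atoms true. A *proof tree* of an intensional fact $F$ consists of a rule, an instance of it with head $F$, and a proof tree for each occurrence of an intensional fact in its body. Proof trees are finite. The *multiplicity* $\#F\in\mathbb N\cup\{\infty\}$ is the number of proof trees of $F$. The *status* of $F$ is $0$, $+$, or $\infty$, according to whether $\#F$ is zero, finite and positive, or infinite.

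Write $F\leadsto G$ if some rule instance has head $F$, all its intensional body facts are derivable, and $G$ is one of them.

**Lemma 2.1.** *The following are equivalent: (i) $\#F=\infty$; (ii) $F$ has arbitrarily large proof trees; (iii) $F\leadsto^*G\leadsto^+G$ for some fact $G$.*

*Proof.* There are finitely many proof trees of each size. A sufficiently large one repeats a fact on a branch. Conversely, a cycle as in (iii) can be inserted into a proof tree of $F$ any number of times. ∎

So multiplicities in a given structure can be computed in elementary time: determine the statuses, and compute the finite multiplicities by recursion along $\leadsto$. For monadic programs, derivability is definable in monadic second-order logic (MSO). Hence so are $\leadsto$, its transitive closure, and the three statuses, by formulas computable in elementary time.

**The Bag Equivalence Problem (BEP).** The BEP for mDatalog$(\tau)$ on a class of trees has as input an alphabet and two queries $(\mathcal P_1,P_1)$ and $(\mathcal P_2,P_2)$. It asks whether $\#P_1(v)=\#P_2(v)$ for all nodes $v$ of all trees in the class. In the *Boolean* version, only the roots are compared.

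Adding the rule $P(x)\leftarrow P(x)$ makes every positive multiplicity of $P$ infinite. So set equivalence is a special case of the BEP.

**Ackermannian complexity.** Let $F_\omega$ be the Ackermann function as defined in [21]. We call a bound *Ackermannian* if it is at most $F_\omega\circ f$ for a primitive recursive $f$. Such bounds are closed under composition with primitive recursive functions on either side. ACK is the class of problems decidable in Ackermannian time, and hardness refers to primitive recursive reductions [21].

A sequence $a_0,a_1,\dots$ in $\mathbb N^n$ is *bad* if there are no $i<j$ with $a_i\le a_j$ componentwise.

**Theorem 2.2 (Figueira et al. [7]; see also [21, Sections 3.2 and 4.1]).** *Fix a strictly increasing primitive recursive function $G$. Every bad sequence in $\mathbb N^n$ in which the entries of $a_i$ are at most $G^i(n_0)$ has length bounded by an Ackermannian function of $n+n_0$.*

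## 3 Undecidability on Ordered and on Ranked Trees

**Theorem 3.1.** *The BEP is undecidable for unary and for Boolean* mDatalog$(\tau_o)$ *on ordered trees, and for unary and for Boolean* mDatalog$(\tau_u)$ *on unordered ranked trees. This holds even for programs whose multiplicities are always finite.*

We reduce from counter machines. Such a machine has finitely many states, including $q_0$ and $q_f$, and finitely many counters. It has a finite set $\Theta$ of instructions $(q,\mathit{op},q')$, where $\mathit{op}$ is one of $\mathrm{inc}_i$, $\mathrm{dec}_i$, $\mathrm{zero}_i$. Runs start in $q_0$ with all counters $0$, and $\mathrm{dec}_i$ requires counter $i$ to be positive. In an *exact run*, $\mathrm{zero}_i$ requires counter $i$ to be $0$. In a *reset run*, $\mathrm{zero}_i$ is always allowed and sets counter $i$ to $0$.

**Theorem 3.2 (Minsky [18]; Schnoebelen [22]).** *It is undecidable whether a counter machine has an exact run ending in $q_f$. Deciding whether it has a reset run ending in $q_f$ is* ACK*-hard.*

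Fix a machine and let $\Sigma:=\Theta\cup\{\triangleright,\triangleleft\}$. Let $E$ be $\mathbf{fc}$ or $\mathbf{child}$, so that every node has at most one $E$-predecessor.

**Registers.** A *register* $X$ is a pair of predicates $X^+,X^-$. Its value at a node $v$ is $X(v):=\#X^+(v)-\#X^-(v)$.

Let $f$ be an integer polynomial. Suppose we want $X(v)=f(Y_1(u),\dots,Y_n(u))$ whenever $v$ has label $\alpha$ and $E$-predecessor $u$. Substitute $Y_i^+-Y_i^-$ for $Y_i$ and expand. For each monomial $Z_1\cdots Z_j$ with coefficient $c\neq0$, add $|c|$ copies of the rule
$$X^{\operatorname{sign}(c)}(x)\leftarrow \mathbf{label}_\alpha(x),\ E(y,x),\ Z_1(y),\dots,Z_j(y).$$
In the same way, a register can be computed from registers at the node itself, or at its $E$-successor if successors are unique. Where no rule applies, the value is $0$.

Following the simulation of reset runs in [2], we use *forward registers* $c_i$ for each counter and $g_q$ for each state. A further forward register $e$ records how much the resets have erased. At a $\triangleright$-node, $g_{q_0}=1$. At a node $v$ with label $(q,\mathit{op},q')$ and predecessor $u$, we set:

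- $g_{q'}(v)=g_q(u)\,c_i(u)$ if $\mathit{op}=\mathrm{dec}_i$, and $g_{q'}(v)=g_q(u)$ otherwise;
- $c_i(v)=c_i(u)+1$, $c_i(u)-1$, or $0$ if $\mathit{op}$ is $\mathrm{inc}_i$, $\mathrm{dec}_i$, or $\mathrm{zero}_i$, respectively, while the other counters are copied;
- $e(v)=e(u)+c_i(u)$ if $\mathit{op}=\mathrm{zero}_i$, and $e(v)=e(u)$ otherwise.

All values not specified here are $0$.

**Lemma 3.3.** *We have $g_q(v)\ne0$ iff $v$ ends an $E$-path labeled $\triangleright\theta_1\cdots\theta_n$, where $\theta_1\cdots\theta_n$ is a reset run ending in $q$. In that case $0\le e(v)\le n$, and $e(v)=0$ iff this run is exact.*

*Proof.* Use induction on the depth of $v$. Along such a path, $c_i$ holds the value of counter $i$, and $e$ holds the total amount erased. The factor $c_i(u)$ vanishes exactly at an illegal decrement. The amount erased is at most the number of increments. ∎

*Proof of Theorem 3.1.* On ordered trees take $E=\mathbf{fc}$. On ranked trees take $E=\mathbf{child}$, and give $\triangleleft$ arity $0$ and all other symbols arity $1$. In both cases, every node also has at most one $E$-successor.

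We add *backward registers* $b$ and $m$. They test $e$ for zero by a product of linear factors, an idea taken from [4]. At a $\triangleleft$-node $v$ with predecessor $u$, let $b(v)=e(u)$ and $m(v)=g_{q_f}(u)$. At a node $v$ with any other label and with successor $u$, let
$$b(v)=b(u)-1,\qquad m(v)=m(u)\,\bigl(b(u)-1\bigr).$$
Finally, let $r(v)=m(v)$ at $\triangleright$-nodes, and $r(v)=0$ elsewhere. No fact depends on itself, so all multiplicities are finite. The two query predicates are $r^+$ and $r^-$.

Suppose an exact run $\theta_1\cdots\theta_n$ ends in $q_f$. Consider the path labeled $\triangleright\theta_1\cdots\theta_n\triangleleft$, and let $u$ be the parent of its leaf. The value of $r$ at the root is $g_{q_f}(u)\prod_{j=1}^{n+1}(-j)\ne0$.

Conversely, suppose $r(v)\ne0$ in some tree. Then $v$ is labeled $\triangleright$, and following successors from $v$ we reach a first $\triangleleft$-node, say after $\ell$ steps. Its predecessor $u$ satisfies
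$$0\ne r(v)=g_{q_f}(u)\prod_{j=1}^{\ell}\bigl(e(u)-j\bigr).$$
By Lemma 3.3, $u$ ends a reset run to $q_f$ of some length $n<\ell$, and $0\le e(u)\le n$. The product forces $e(u)=0$, so the run is exact. ∎

## 4 Ackermann-completeness on Unordered Trees

**Theorem 4.1.** *Let $\tau_u\subseteq\tau\subseteq\tau_u^{\mathbf{root},\mathbf{leaf},\mathbf{desc}}$. The BEP for unary and for Boolean* mDatalog$(\tau)$ *on finite unordered unranked labeled trees is* ACK*-complete.*

For the lower bound, use the forward registers with $E=\mathbf{child}$. Add a register
$$r(v)=g_{q_f}(v)^2+\sum_{u\text{ child of }v}r(u),$$
where the sum is given by the rules $r^\pm(x)\leftarrow\mathbf{child}(x,y),r^\pm(y)$. By Lemma 3.3, $r^+$ and $r^-$ are equivalent, as unary or as Boolean queries, iff no reset run ends in $q_f$. Theorem 3.2 gives ACK-hardness.

For the upper bound, we first prove a theorem about polynomial equations on trees and then reduce the BEP to it.

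**Sum systems.** A *sum system* of dimension $k$ and degree $d\geq1$ over an alphabet $\Gamma$ assigns to each $\gamma\in\Gamma$ a $k$-tuple $f_\gamma(x,y,z)$ of integer polynomials of degree at most $d$. Each of $x,y,z$ is a $k$-tuple of variables.

A *weighted tree* is an unordered $\Gamma$-labeled tree with a weight $w(v)\in\mathbb Q$ on each non-root node. Zero and negative weights are allowed. An ordinary tree has all weights $1$. For a parameter $p\in\mathbb Q^k$, consider the following equations for vectors $\xi(v)\in\mathbb Q^k$:
$$\xi(v)=f_{\lambda(v)}\Bigl(\xi(v),\ \xi(\mathrm{parent}(v)),\ \sum_{u\text{ child of }v}w(u)\,\xi(u)\Bigr).\tag{1}$$
Here $\lambda(v)$ is the label of $v$. At the root, the second argument is $p$.

The *dependency graph* has vertices $(v,i)$ with $1\le i\le k$. It has an edge from $(v,i)$ to $(u,j)$ in each of the following cases:

- $u=v$, and $x_j$ occurs in the $i$-th polynomial of $f_{\lambda(v)}$;
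- $u$ is the parent of $v$, and $y_j$ occurs in that polynomial;
- $u$ is a child of $v$, and $z_j$ occurs in that polynomial.

This graph does not depend on the weights. A tree $t$ is *noncircular* if its dependency graph is acyclic. Then (1) has a unique solution, whose entries are polynomials in $p$ and the weights. We write $R_t(p)$ for the solution vector at the root. The *value* of $t$ is the first entry of $R_t(0)$.

**Set automata.** A *set automaton* $\mathtt A=(S,\delta,F)$ has a finite set $S$ of *types*, a set $F\subseteq S$, and a function $\delta:\Gamma\times2^S\to S$. The type of a tree is $\delta(\gamma,S')$, where $\gamma$ is its root label and $S'$ is the set of types of its immediate subtrees. Weights are ignored. The language $L(\mathtt A)$ consists of the ordinary trees with type in $F$.

**Theorem 4.2.** *Consider a sum system of dimension $k$ and degree $d$, and a set automaton $\mathtt A=(S,\delta,F)$ such that all trees in $L(\mathtt A)$ are noncircular. If some tree in $L(\mathtt A)$ has a non-zero value, then there is such a tree whose size is bounded by an Ackermannian function of $k+d+|S|$.*

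*Proof.* After increasing $k$ by one, we may assume that the last polynomial of every $f_\gamma$ is the constant $1$. Thus $R_t(p)$ is never the zero vector.

Call a weighted tree *relevant* if it has the same type as a subtree of some tree in $L(\mathtt A)$. It can be substituted for that subtree without affecting acceptance. Hence relevant trees are noncircular, and their subtrees are relevant.

Write $t=\gamma(w_1t_1,\dots,w_mt_m)$ for the tree with root label $\gamma$ and immediate subtrees $t_i$ of weights $w_i$. For relevant $t$ and $p,a\in\mathbb Q^k$ we have
$$R_t(p)=a\quad\Longleftrightarrow\quad a=f_\gamma\Bigl(a,\ p,\ \sum_i w_iR_{t_i}(a)\Bigr).\tag{2}$$
For "$\Rightarrow$", restrict the solution on $t$ to each $t_i$. For "$\Leftarrow$", combine the vector $a$ at the root with the solutions on the $t_i$ for parameter $a$. Both directions use uniqueness of solutions. From (2) we obtain the following.

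> **Exchange principle.** Let $t$ be relevant and $a=R_t(p)$. Replace the family $(w_it_i)_i$ by any weighted family with the same set of types and the same vector $\sum_i w_iR_{t_i}(a)$. The resulting tree $t'$ has the type of $t$ and satisfies $R_{t'}(p)=a$.

*Step 1: Degrees.* In a noncircular tree of height at most $h$, every dependency path has at most $(k+1)^{h+1}-1$ vertices. This follows by induction on $h$: a path visits the root at most $k$ times, and each of its at most $k+1$ remaining pieces stays in one immediate subtree.

If all paths from $(v,i)$ have at most $j$ vertices, then $\xi(v)_i$ has total degree at most $(2d)^j$ in $p$ and the weights. Indeed, by induction each argument occurring in its equation has degree at most $(2d)^{j-1}+1\leq2(2d)^{j-1}$. So all degrees are at most
$$D(h):=(2d)^{(k+1)^{h+1}}.$$

*Step 2: A chain of modules.* In this step, regard $p$ as a tuple of indeterminates. For $s\in S$, let $M_{h,s}$ be the $\mathbb Q[p]$-submodule of $\mathbb Q[p]^k$ generated by all $R_t$, where $t$ is a relevant weighted tree of type $s$ and height at most $h$. Clearly $M_{h,s}\subseteq M_{h+1,s}$. Let $H$ be the least number with
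$$M_{H,s}=M_{H+1,s}\quad\text{for all }s\in S,$$
or $\infty$ if there is none. We show that $H$ has an Ackermannian bound, by the usual leading-monomial argument (cf. [19, 2]).

Let $\mathbf e_1,\dots,\mathbf e_k$ be the unit vectors. Order the monomials $p^\mu \mathbf e_j$ first by total degree, then lexicographically by $\mu$, and then by $j$. This is a well-order compatible with multiplication by monomials.

For each $h<H$, choose a type $s_h$ and a generator $R_t$ of $M_{h+1,s_h}$ outside $M_{h,s_h}$. The coset $R_t+M_{h,s_h}$ does not contain $0$. Choose an element $r_h$ of it with least leading monomial, say $p^{\mu_h}\mathbf e_{j_h}$. By Step 1, the entries of $\mu_h$ are at most $D(h+1)$.

Suppose that $i<h$, that $(s_i,j_i)=(s_h,j_h)$, and that $\mu_i\le\mu_h$. Then $r_i\in M_{h,s_h}$, and subtracting a multiple of $r_i$ from $r_h$ lowers the leading monomial. This contradicts the choice of $r_h$.

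Append to each $\mu_h$ a unit vector indicating $(s_h,j_h)$. We obtain a bad sequence of length $H$ in $\mathbb N^{k+k|S|}$. For $G(n):=(n+1)^{n+1}$ we have $D(h+1)=D(h)^{k+1}\le G(D(h))$. So Theorem 2.2, with $n_0=D(1)$, bounds $H$.

*Step 3: Reducing the height.* We claim that for every relevant $t$ and every $p\in\mathbb Q^k$, there is a weighted tree $t'$ of the same type and of height at most $H+1$ with $R_{t'}(p)=R_t(p)$.

We use induction on the height of $t$, for all $p$ simultaneously. Let $t=\gamma(w_1t_1,\dots,w_mt_m)$ and $a=R_t(p)$. Apply the induction hypothesis to $t_i$ with parameter $a$. This gives a tree $t_i'$ of the same type $s$ and of height at most $H+1$ with $R_{t_i'}(a)=R_{t_i}(a)$. Since $M_{H+1,s}=M_{H,s}$, we can write
$$R_{t_i'}=\sum_j c_{ij}\,R_{t_{ij}},$$
where the $c_{ij}$ are polynomials and the $t_{ij}$ have type $s$ and height at most $H$. The sum is non-empty because $R_{t_i'}\neq0$.

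Replace each $t_i$ by the trees $t_{ij}$, with the rational weights $w_i\,c_{ij}(a)$. The exchange principle proves the claim.

*Step 4: Reducing the branching.* In Step 3 we can additionally achieve that every node has at most $k|S|$ children. Again use induction on the height, and let $a=R_t(p)$.

For each type occurring among the $t_i$, consider the vectors $R_{t_i}(a)$ of the subtrees of that type. Keep a subfamily whose vectors form a basis of their span. It has between $1$ and $k$ members. Choose its weights so that the weighted sum is unchanged. Then apply the induction hypothesis, with parameter $a$, to each subtree that was kept. The exchange principle applies, and the height does not increase.

*Step 5: Removing the weights.* Apply Steps 3 and 4, with $p=0$, to an accepted tree of non-zero value. We obtain a weighted tree of accepting type and non-zero value, with height at most $H+1$ and branching at most $k|S|$.

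As a function of the weights, its value is a non-zero polynomial of degree at most $D(H+1)$. It therefore remains non-zero for some choice of weights from $\{1,\dots,D(H+1)+1\}$. Fix such weights.

Working bottom-up, replace each subtree of weight $w$ by $w$ copies of weight $1$. By (2), this preserves the type and the polynomial vector $R$ of every subtree. The result is an ordinary tree in $L(\mathtt A)$ of non-zero value. It has height at most $H+1$ and branching at most $k|S|(D(H+1)+1)$, so its size has an Ackermannian bound. ∎

**A normal form.** For use in Section 5, we allow two more kinds of atoms. For $\Delta\subseteq\Sigma$, the atom $\mathbf{label}_\Delta(x)$ says that the label of $x$ is in $\Delta$. The atom $\mathbf{desc}_\Delta(x,y)$ says that $y$ is a proper descendant of $x$ and that all nodes on the path from $x$ to $y$, except possibly $x$, have labels in $\Delta$.

An *extended program* is a monadic program using these atoms together with $\mathbf{child}$, $\mathbf{root}$, and $\mathbf{leaf}$. This includes all programs in Theorem 4.1. An extended program is in *normal form* if each intensional predicate $X$ is defined in exactly one of the following ways.

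| Definition | Rules |
|---|---|
| $X=U$ | $X(x)\leftarrow U(x)$, where $U$ is unary and extensional |
| $X=Y+Z$ | $X(x)\leftarrow Y(x)$ and $X(x)\leftarrow Z(x)$ |
| $X=Y\cdot Z$ | $X(x)\leftarrow Y(x),Z(x)$ |
| $X={\downarrow}Y$ | $X(x)\leftarrow\mathbf{child}(x,y),Y(y)$ |
| $X={\uparrow}Y$ | $X(x)\leftarrow\mathbf{child}(y,x),Y(y)$ |

**Lemma 4.3.** *Every extended program can be transformed in elementary time into a program in normal form that gives the original facts the same multiplicities on all trees.*

The proof is in the appendix.

Given two queries, rename their intensional predicates apart, join the programs, and apply the lemma. Let $I$ be the resulting set of intensional predicates, and let $P_1,P_2\in I$ be the query predicates. In the Boolean case, first replace $P_i$ by a new predicate defined as $P_i\cdot\mathbf{root}$.

To handle infinite multiplicities, we record the statuses in the labels. Let $\Gamma:=\Sigma\times\{0,+,\infty\}^I$. For a $\Sigma$-labeled tree $T$, let $\widehat T$ be the $\Gamma$-labeled tree that additionally gives, at each node $v$, the status of every fact $X(v)$. Let $L$ be the set of all trees $\widehat T$.

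**Lemma 4.4.** *$L$ is the language of a set automaton whose number of types has a primitive recursive bound in the input size.*

*Proof.* We use invariance under copying subtrees, as in [15]. Let $T'$ arise from $T$ by attaching a second copy of a proper subtree to the parent of that subtree. Let $\pi:T'\to T$ fold the two copies together. For each node $v$ of $T'$, choosing a suitable copy gives an embedding $T\to T'$ that sends $\pi(v)$ to $v$.

These maps preserve $\mathbf{child}$ and all unary extensional predicates. So they send proof trees to proof trees of the same size. By Lemma 2.1, $X(v)$ and $X(\pi(v))$ have the same status. Hence membership in $L$ is unaffected by adding or removing such a second copy.

For $\Gamma$-labeled trees, write $t\approx t'$ if $C[t]\in L\Leftrightarrow C[t']\in L$ for every context $C$. By Section 2, $L$ is defined by an MSO sentence of elementary size, say of quantifier rank $r$. By the standard composition argument, trees that satisfy the same sentences of rank $r$ are $\approx$-equivalent. So the number of $\approx$-classes has a primitive recursive bound.

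The class of $\gamma(t_1,\dots,t_m)$ is unchanged if some $t_i$ is replaced by an equivalent tree, or if a duplicate of some $t_i$ is added or removed. It therefore depends only on $\gamma$ and on the set of classes of the $t_i$. The classes are the required types. ∎

*Proof of the upper bound in Theorem 4.1.* We define a sum system of degree $2$ over $\Gamma$. Its first coordinate is called $\mathit{out}$, and its other coordinates are the predicates in $I$.

Let $\gamma=(\alpha,\sigma)$ and $X\in I$. If $\sigma(X)\ne+$, put $f_{\gamma,X}:=0$. Otherwise, following the five rows of the table, let $f_{\gamma,X}$ be
$$1,\qquad x_Y+x_Z,\qquad x_Yx_Z,\qquad z_Y,\qquad\text{or}\qquad y_Y.$$
Finally, put
$$f_{\gamma,\mathit{out}}:=z_{\mathit{out}}+(x_{P_1}-x_{P_2})^2+\varepsilon_\sigma,$$
where $\varepsilon_\sigma=1$ if $\sigma(P_1)\ne\sigma(P_2)$, and $\varepsilon_\sigma=0$ otherwise.

Every $\widehat T$ is noncircular. An $\mathit{out}$-vertex has incoming edges only from the $\mathit{out}$-vertex of its parent, so it lies on no cycle. Any other vertex on a cycle has an outgoing edge and hence has status $+$. An edge from $(v,X)$ to $(u,Y)$ between two such vertices gives $X(v)\leadsto Y(u)$. (For a product, the other factor is derivable because $X(v)$ is.) A cycle would thus contradict Lemma 2.1.

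Define $\xi(v)_X:=\#X(v)$ if this number is finite, and $\xi(v)_X:=0$ otherwise. These numbers satisfy (1) for all $X\in I$. This is immediate if $X(v)$ has status $0$ or $\infty$. If it has status $+$, then all facts on the right-hand side of its definition have finite multiplicity; for a product this holds because neither factor is $0$. The equation then just counts the proof trees of $X(v)$.

By uniqueness of solutions, the value of $\widehat T$ is
$$\sum_v\Bigl(\bigl(\xi(v)_{P_1}-\xi(v)_{P_2}\bigr)^2+\varepsilon_{\sigma_v}\Bigr),$$
where $\sigma_v$ is the status component of the label of $v$. This sum is zero iff $\#P_1(v)=\#P_2(v)$ for all nodes $v$ of $T$.

By Lemma 4.4 and Theorem 4.2, inequivalent queries therefore differ on a tree of Ackermannian size. Evaluating both queries on all trees up to that size takes Ackermannian time. This proves the upper bound, also for extended programs. ∎

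## 5 Decidability on Arbitrary Finite Structures

Call a program *frontier-guarded* if each rule has a body atom that contains all its head variables. Every monadic program has this property.

**Theorem 5.1.** *Bag equivalence of constant-free frontier-guarded datalog queries on the class of all finite structures is decidable, and belongs to* ACK.

We reduce the problem to Section 4. A *pointed* structure has a distinguished answer tuple, which homomorphisms must preserve. We write $Q(\mathcal A)$ for the multiplicity of that tuple. Let $b$ bound the number of variables in each rule of the two queries.

**Lemma 5.2.** *If two datalog queries $Q_1,Q_2$ differ on a finite pointed structure $\mathcal A$, then they differ on a finite pointed structure of treewidth less than $2b$.*

*Proof.* A *skeleton* $K$ is the tree of rules underlying a proof tree, with the valuations omitted. To form its *expansion* $\mathcal E_K$, take disjoint copies of the variables for the nodes of $K$. Identify the arguments of each intensional body atom with the head arguments of the corresponding child. Take the extensional atoms as facts, and distinguish the head tuple of the root.

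The tree $K$ gives a tree decomposition of $\mathcal E_K$ with bags of size at most $b$. The proof trees in $\mathcal A$ with skeleton $K$ correspond exactly to the homomorphisms $\mathcal E_K\to\mathcal A$.

*Case 1: One multiplicity is infinite*, say $Q_1(\mathcal A)=\infty>Q_2(\mathcal A)$. Take a proof tree for $Q_1$ that repeats a fact on a branch. In its expansion, identify the two corresponding head tuples componentwise, and call the result $\mathcal B$. Adding the identified tuple to every bag gives a decomposition with bags of size at most $2b$.

By Lemma 2.1, $Q_1(\mathcal B)=\infty$. Since $\mathcal B$ maps to $\mathcal A$, only finitely many skeletons of $Q_2$ have an expansion that maps to $\mathcal B$. Thus $Q_2(\mathcal B)<\infty$.

*Case 2: Both multiplicities are finite.* We use Lovász's counting argument [17]. Only finitely many skeletons have an expansion that maps to $\mathcal A$. For each isomorphism type $\mathcal E$ of such an expansion, let $c(\mathcal E)$ be its number of skeletons for $Q_1$ minus its number for $Q_2$. Some $c(\mathcal E)$ is non-zero. Among these types, choose $\mathcal E_0$ with the largest total number of elements and facts.

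Let $\mathcal B$ range over the pointed substructures of $\mathcal E_0$, not necessarily induced. Let $\mathrm{sur}(\mathcal E,\mathcal B)$ count the homomorphisms that are onto both the elements and the facts of $\mathcal B$. Put $\varphi(\mathcal B):=\sum_{\mathcal E}c(\mathcal E)\,\mathrm{sur}(\mathcal E,\mathcal B)$. Each $\mathcal B$ maps to $\mathcal A$, so sorting homomorphisms by their images gives
$$Q_1(\mathcal B)-Q_2(\mathcal B)=\sum_{\mathcal B'\subseteq\mathcal B}\varphi(\mathcal B').$$
By maximality, $\varphi(\mathcal E_0)=c(\mathcal E_0)\,|\mathrm{Aut}(\mathcal E_0)|\ne0$. Any minimal $\mathcal B$ with $\varphi(\mathcal B)\ne0$ therefore separates the queries. ∎

*Proof of Theorem 5.1.* Let $W:=\{1,\dots,2b\}$ be a set of *names*. We label each tree node $v$ by a set $N(v)\subseteq W$ of new names and a set $\Phi(v)$ of extensional atoms over $W$.

Let $o(v,i)$ be the lowest node $u$ with $i\in N(u)$ on the path from the root to $v$, inclusive, if there is one. A pair $(v,\bar\imath)$ with $\bar\imath=(i_1,\dots,i_r)$ *denotes* the tuple
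$$\bigl((o(v,i_1),i_1),\dots,(o(v,i_r),i_r)\bigr),$$
provided that all its entries are defined and some $i_j$ belongs to $N(v)$. Two properties follow.

1. A tuple is denoted by at most one pair, since $v$ must be the lowest node occurring in it.
2. Every non-empty tuple formed from entries of a denoted tuple is itself denoted, at the lowest node occurring in it.

A tree $T$ represents the structure $\mathcal A_T$ on the set $V^T\times W$, where $V^T$ is its node set. The fact $R(\bar a)$ holds iff some $(v,\bar\imath)$ denotes $\bar a$ and $R(\bar\imath)\in\Phi(v)$.

Up to isolated elements, which do not affect multiplicities, every structure of treewidth less than $2b$ has this form. To see this, name the elements along a tree decomposition from the top, so that the names within each bag are distinct. Declare the name of each element new at its topmost bag. List each fact at the topmost bag containing all its arguments.

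By property 2, frontier-guardedness, and induction on proof trees, the tuple of every derivable fact in $\mathcal A_T$ is denoted.

We now translate each program into an extended program. For every intensional predicate $P$ and name tuple $\bar\imath$ of the same arity, introduce a unary predicate $P_{\bar\imath}$. Consider a rule and a map $\nu$ from its variables to $W$. Introduce a node variable $u_x$ for each variable $x$, and a node variable $v_A$ for each atom occurrence $A$, including the head. For each $A=R(\bar x)$, the new body requires that:

- $o(v_A,\nu(x))=u_x$ for all $x$ in $\bar x$;
- some entry of $\nu(\bar x)$ belongs to $N(v_A)$;
- $R(\nu(\bar x))\in\Phi(v_A)$, if $A$ is an extensional body atom;
- $R_{\nu(\bar x)}(v_A)$ holds, if $A$ is an intensional body atom.

If the old head is $A=P(\bar x)$, the new head is $P_{\nu(\bar x)}(v_A)$.

The condition $o(v,i)=u$ says that $i\in N(u)$ and that either $u=v$ or $\mathbf{desc}_\Delta(u,v)$, where $\Delta$ is the set of labels in which $i$ is not new. These alternatives are exclusive. Multiplying them out gives a list of extended rules.

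By property 1, the new instances correspond bijectively to those old instances in which the tuples of all atoms are denoted. These include all instances used in proof trees. Hence $\#P_{\bar\imath}(v)=\#P(\bar a)$ if $(v,\bar\imath)$ denotes $\bar a$, and $\#P_{\bar\imath}(v)=0$ if it denotes nothing.

By Lemma 5.2, the two queries are equivalent iff $(P_1)_{\bar\imath}$ and $(P_2)_{\bar\imath}$ are equivalent on unordered trees for every $\bar\imath$. The translation takes elementary time, so Section 4 completes the proof. ∎

Theorem 5.1 also covers databases with duplicate facts. Add an identifier column to each extensional relation, and put a fresh variable into that column in each extensional body atom.

## 6 Final Remarks

Table 1 compares Theorems 3.1, 4.1, and 5.1 with the known results for set equivalence [6, 1, 9, 10].

**Table 1.** Equivalence of monadic datalog queries; "c" stands for "complete".

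| Structures | Set semantics | Bag semantics |
|---|---|---|
| unordered unranked trees, $\tau_u$ | EXPTIME-c | ACK-c |
| unordered unranked trees, $\tau_u^{\mathbf{desc}}$ | 2EXPTIME-c | ACK-c |
| ordered trees with $\tau_o$, or ranked trees with $\tau_u$ | EXPTIME-c | undecidable |
| the same, with $\mathbf{child}$ and $\mathbf{desc}$ | 2EXPTIME-c | undecidable |
| all finite structures | 2EXPTIME-c | 2EXPTIME-hard, in ACK |

The exact complexity on arbitrary finite structures remains open. Our Ackermann lower bound uses the uniqueness of a node's parent, so it does not transfer to that setting.

## APPENDIX

## A The Normal Form

**Lemma 4.3 (restated).** *Every extended program can be transformed in elementary time into a program in normal form that gives the original facts the same multiplicities on all trees.*

The proof adapts the rewriting of Gottlob, Koch, and Schulz [12] and the normal form of Gottlob and Koch [11]. To preserve multiplicities, all case distinctions must be exclusive.

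*Proof.* We repeatedly replace a rule by a list of rules. Each time, the instances of the old rule correspond bijectively to the instances of the new rules, with the same head fact and the same list of intensional body facts. This preserves multiplicities. When variables are identified, all occurrences of intensional atoms are kept.

*Connecting the body.* Add a new variable $x_0$ and the atom $\mathbf{root}(x_0)$. Distinguish cases according to which old variables are mapped to the root. Identify these with $x_0$, and add $\mathbf{desc}_\Sigma(x_0,y)$ for every other old variable $y$. The binary atoms now form a weakly connected directed multigraph.

*Making the body a tree.* Discard a rule whenever its graph has a directed cycle, since it then has no instances. We mark variables as *finished*, maintaining two conditions:

- each finished variable has at most one incoming binary atom;
- no atom leads from a finished variable to an unfinished one.

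Initially no variable is finished. While unfinished variables remain, acyclicity provides an unfinished $z$ with no atom leading to an unfinished variable. If $z$ has no incoming atom, mark it as finished.

Otherwise, the sources of the atoms entering $z$ are unfinished, and every instance maps them to proper ancestors of the image of $z$. So an instance determines an ordered partition $C_1,\dots,C_r$ of these sources, in which variables mapped to the same node are grouped and the groups are listed from top to bottom.

Make one rule for each ordered partition in which all sources of $\mathbf{child}$-atoms entering $z$ lie in $C_r$. Identify the variables of $C_j$ to a single variable $u_j$, and put $u_{r+1}:=z$. Let $\Delta_j$ be the intersection of all $\Delta$ such that $\mathbf{desc}_\Delta(y,z)$ occurs with $y\in C_1\cup\dots\cup C_j$. The empty intersection is $\Sigma$. Replace the atoms entering $z$ by
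$$\mathbf{desc}_{\Delta_1}(u_1,u_2),\ \dots,\ \mathbf{desc}_{\Delta_r}(u_r,u_{r+1}).$$
If a $\mathbf{child}$-atom entered $z$, use $\mathbf{child}(u_r,z),\mathbf{label}_{\Delta_r}(z)$ in place of the last atom. The new rule describes exactly the old instances with this partition. Mark $z$ as finished.

This step preserves connectedness and both conditions, and it decreases the number of unfinished variables. At the end, each body is connected, has no directed cycle, and has in-degrees at most one. It is therefore a tree. A rule with $n$ variables needs at most $n$ rounds with at most $n^n$ cases each.

*Decomposing the body.* Root the undirected body tree at the head variable. For each variable $y$, define a predicate $B_y$ as the product of the unary atoms at $y$ and of one factor for each neighbour $y'$ further from the head. This factor is:

- ${\downarrow}B_{y'}$ for $\mathbf{child}(y,y')$;
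- ${\uparrow}B_{y'}$ for $\mathbf{child}(y',y)$;
- a new predicate $Z={\downarrow}\bigl(\mathbf{label}_\Delta\cdot(B_{y'}+Z)\bigr)$ for $\mathbf{desc}_\Delta(y,y')$;
- a new predicate $Z=\mathbf{label}_\Delta\cdot{\uparrow}(B_{y'}+Z)$ for $\mathbf{desc}_\Delta(y',y)$.

Paths in a tree are unique. So in each case, a proof tree of the factor at a node $v$ corresponds to exactly one choice of a node $u$ related to $v$ by the atom, together with a proof tree of $B_{y'}(u)$.

Define each original predicate as the sum, over its rules, of the predicates $B_x$ of their head variables. Use $\mathbf{label}_\emptyset$ as zero and $\mathbf{label}_\Sigma$ as one, so that all sums and products can be written with two arguments. Naming every subexpression by a new predicate gives a program in normal form. By induction on their size, the old and new proof trees of each original fact correspond bijectively. ∎
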